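# Worst-case limits of edge weighting in network-constrained regularization with uncertain networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** When the edges of a gene network are uncertain, Li and Li (2008) suggest using their probabilities as weights in the Laplacian penalty. We ask how much this rule, or any other rule for choosing weights, can achieve.

**Results:** Let the edges be independent, let the regression coefficients form a Gaussian Markov random field on the realized network, and measure squared estimation error. We compare the best non-negative weights chosen without the response against the best general quadratic penalty. For $p$ genes, an orthonormal design and non-random tuning, the worst-case ratio of their risks is $(1+o(1))p/2$ if the field uses the normalized Laplacian. It is $(1+o(1))p/\log_2p$ if the field uses the combinatorial Laplacian. For Gaussian designs with $p$ a power of two and a sample size between suitable multiples of $\log p$ and $p$, the ratio can be arbitrarily large, even with oracle tuning. These examples use probabilities close to one and very unequal edge strengths. With equal strengths and an orthonormal design, the best weighted risk can still be exponential in the best quadratic risk.

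**Conclusions:** In the worst case, no such weights capture the information in the edge probabilities, although a linear estimator can use it.

## 1 INTRODUCTION

Pathway databases are often used to regularize the regression of a phenotype on gene-expression levels. Consider the linear model

$$y=X\beta+\xi,\qquad \xi\sim N(0,I_n), \tag{1}$$

with $p$ genes as predictors. The network-constrained procedure of Li and Li (2008) adds a lasso penalty and a Laplacian penalty to the residual sum of squares. Error bounds and selection properties for penalties of this kind were obtained by Li and Li (2010), Hebiri and van de Geer (2011) and Huang *et al.* (2011).

Many recorded interactions are uncertain. Li and Li (2008) propose to weight each edge by the probability that it is present, and they interpret their penalty as a Markov random field prior. They also ask how the normalized and combinatorial Laplacians compare. Probability weighting has some theoretical support. When the edges are independent and all expected degrees are large, the random normalized Laplacian is close in operator norm to that of the probability-weighted graph (Chung and Radcliffe, 2011). In other cases an average network may represent its samples poorly (Meyer, 2024), and one might hope to repair the rule with better weights.

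Known limitations of Laplacian smoothing do not rule out such a repair. The lower bounds of Sadhanala *et al.* (2016) on total variation classes hold for all linear estimators, so they do not distinguish Laplacians from other quadratic penalties. The rates of Green *et al.* (2021) concern prescribed neighborhood graphs. It is classical that inverses of M-matrices are not closed under addition (Johnson, 1982), but this gives no bound on risk and does not address independent edges. We know of no earlier bound that separates all weightings of an uncertain network from the best linear estimator.

In this article we determine that separation, including its leading constant, for orthonormal designs and non-random tuning. The lower bounds allow any graph on the genes, any non-negative weights, a lasso penalty and a rescaling of the estimate. The matching upper bound for the combinatorial Laplacian adapts the argument of Danzer and Grünbaum (1962) that a set in $\mathbb R^d$ with no obtuse angle has at most $2^d$ points.

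Section 2 defines the model and gives a criterion under which all weights fail. Section 3 states the main theorems and proves the upper bounds, and Section 4 constructs the extremal networks. Section 5 treats designs with $n<p$ and data-driven tuning. We end with a short discussion.

## 2 NETWORK-CONSTRAINED REGULARIZATION FOR UNCERTAIN NETWORKS

An *uncertain network* is a list of candidate edges $e$ with known strengths $w_e>0$ and known probabilities $\pi_e$. The realized network $H$ contains each edge independently with probability $\pi_e$. An edge with $\pi_e=1$ is called *certain*. Let $\deg(u)$ be the total strength at gene $u$ in $H$. As in Li and Li (2008), loops are allowed and count towards the degree. The normalized and combinatorial Laplacians are defined by

$$b^TL_Hb=\sum_{\{u,v\}\in H}w_{uv}\Big(\frac{b_u}{\sqrt{\deg(u)}}-\frac{b_v}{\sqrt{\deg(v)}}\Big)^2,\qquad b^T\mathcal L_Hb=\sum_{\{u,v\}\in H}w_{uv}(b_u-b_v)^2 .$$

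Fix $\delta,\tau>0$. Given $H$, let $\beta\sim N(0,\Omega_H^{-1})$. In the *normalized model* $\Omega_H=\delta I+\tau L_H$, and in the *combinatorial model* $\Omega_H=\delta I+\tau\mathcal L_H$. We observe (1) but not $H$. The risk of an estimator is $E|\hat\beta-\beta|^2$, averaged over $H$, $\beta$ and the independent noise, where $|\cdot|$ is the Euclidean norm.

Let $\mathcal Q$ be the cone of symmetric positive semidefinite matrices with non-positive off-diagonal entries. It contains the identity and both Laplacians of every non-negatively weighted graph on the genes. A *network estimator* is

$$\hat\beta=\nu\cdot\operatorname{argmin}_b\{|y-Xb|^2+\lambda_1|b|_1+\lambda_2b^TQb\},\qquad Q\in\mathcal Q,\quad \lambda_1,\lambda_2\ge0,\quad \nu>0. \tag{2}$$

The choice $\nu=1+\lambda_2$ is the double-shrinkage correction used by Li and Li. Let $R_{\rm net}$ be the infimum of the risk over non-random $(Q,\lambda_1,\lambda_2,\nu)$. These may depend on $X$ and on every parameter of the model.

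Put $\Sigma=E\,\Omega_H^{-1}$. The best linear estimator is $(X^TX+\Sigma^{-1})^{-1}X^Ty$, which is least squares with the quadratic penalty $b^T\Sigma^{-1}b$. Call its risk $R_{\rm quad}$.

**In Sections 2–4 we assume $X^TX=I$.** We may then replace the data by $z=\beta+\xi$, with $\xi\sim N(0,I_p)$. Least squares gives $R_{\rm net}\le p$. If $\mu_1\ge\dots\ge\mu_p$ are the eigenvalues of $\Sigma$, then for every subspace $F$,

$$R_{\rm quad}=\sum_i\frac{\mu_i}{1+\mu_i}\le\dim F+E\operatorname{dist}^2(\beta,F). \tag{3}$$

The right side is the risk of projecting $z$ on $F$. We also use the following form of the Cauchy–Schwarz inequality:

$$ff^T\preceq(f^T\Omega_Hf)\,\Omega_H^{-1}. \tag{4}$$

Finally, recall that an invertible member of $\mathcal Q$ has an entrywise non-negative inverse.

### 2.1 A criterion for the failure of all weights

An estimator with bounded risk must nearly preserve every direction of large prior variance. For a network estimator, preserving a few such directions can rule out all smoothing.

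**LEMMA 1.** *Fix integers $m,d,K$ and vectors $a_0,\dots,a_d\in\mathbb R^m$. Assume that $a_0$ is positive and that the $m$ points $(a_j(x)/a_0(x))_{j=1}^d$, $1\le x\le m$, are distinct. Consider a sequence of models, in which $p$ may vary. In each model take a set $\mathcal H$ of at most $K$ realizations, non-negative vectors $f_0,\dots,f_d$, and a $p\times m$ matrix $W$ with non-negative orthonormal columns. Let $U$ be the union of the supports of these columns. Suppose that $P(H\in\mathcal H)\to1$ and that:*

*(i) given any $H\in\mathcal H$, $\sqrt{P(H)}\min_u|\beta_u|\to\infty$ in probability, and with probability tending to one $\operatorname{sgn}\beta$ lies in a non-random set of at most $K$ vectors;*

*(ii) $\min_{H\in\mathcal H}f_j^T\Omega_Hf_j/P(H)\to0$ for each $j$;*

*(iii) $|f_0-Wa_0|\to0$, and the restriction of each $f_j-Wa_j$ to $U$ tends to zero in norm.*

*Then $\liminf R_{\rm net}\ge m$.*

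*Proof.* Otherwise, along a subsequence, there are network estimators with risk at most $m-\eta$ for some $\eta>0$. Put $M=\nu(I+\lambda_2Q)^{-1}$, which is symmetric and entrywise non-negative. When $\operatorname{sgn}\hat\beta=\operatorname{sgn}\beta$, the optimality conditions give

$$\hat\beta-\beta=Z:=(M-I)\beta+M\xi-\tfrac12\lambda_1M\operatorname{sgn}\beta. \tag{5}$$

Condition on $H\in\mathcal H$ and put $\rho=2\sqrt{m/P(H)}$. By Markov's inequality, $|\hat\beta-\beta|\le\rho$ with probability at least $3/4$. By (i) and (5), the Gaussian vector $(M-I)\beta+M\xi$ therefore eventually lies in a union of $K$ fixed balls of radius $\rho$ with probability at least $1/2$. Each of its one-dimensional projections must then have standard deviation at most $2K\rho$. Hence

$$(M-I)\Omega_H^{-1}(M-I)+M^2\preceq\frac{16K^2m}{P(H)}\,I .$$

Some $H\in\mathcal H$ has probability at least $1/(2K)$, so $\|M\|$ is bounded. By (4) and (ii), $|(M-I)f_j|\to0$ for every $j$.

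Pass to a subsequence on which $W^TMW\to A$. The matrix $A$ is symmetric and entrywise non-negative. Condition (iii) and the non-negativity of $M$, $W$ and $f_j$ give $Aa_0=a_0$ and $Aa_j\le a_j$. Since $a_0^T(a_j-Aa_j)=0$ and $a_0$ is positive, $Aa_j=a_j$. Consequently

$$\sum_{x,x'}A_{xx'}a_0(x)a_0(x')\Big(\frac{a_j(x)}{a_0(x)}-\frac{a_j(x')}{a_0(x')}\Big)^2=2|a_j|^2-2a_j^TAa_j=0 .$$

The ratios separate the indices, so $A$ is diagonal. Thus $A=I$.

The error $|\hat\beta-\beta|$ is bounded in probability and $\min_u|\beta_u|\to\infty$, so (5) holds with probability tending to one. Given $\beta$, the vector $W^TZ$ is Gaussian with covariance $W^TM^2W\succeq(W^TMW)^2\to I$. Shifting a centered Gaussian vector, or enlarging its covariance, cannot increase the probability of a centered ball (Anderson, 1955). The limit inferior of the risk is therefore at least $E\min(\chi^2_m,T)$ for every $T$. Letting $T\to\infty$ gives a contradiction. ∎

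For a first example, take the normalized model on a path of four genes with unit strengths. Let the outer edges be certain and give the middle edge probability $1/2$. The kernels of the two possible Laplacians together span the same space as

$$f_0=(1,\sqrt2,\sqrt2,1),\qquad f_1=(1,1,0,0),\qquad f_2=(0,0,1,1).$$

Let $\delta\to0$ and $\tau\to\infty$. Then (3) gives $R_{\rm quad}\le3+o(1)$, while Lemma 1 with $W=I$ gives $R_{\rm net}\to4$. One uncertain edge already prevents every weighting from improving on least squares in the limit.

## 3 PROPERTIES OF THE BEST WEIGHTED PROCEDURE

### 3.1 The cost of weighting

**THEOREM 1.** *Let $X^TX=I$, and take the supremum over all uncertain networks on $p$ genes and all $\delta,\tau>0$. As $p\to\infty$,*

$$\sup\frac{R_{\rm net}}{R_{\rm quad}}=\begin{cases}(1+o(1))\,p/2&\text{in the normalized model},\\[2pt](1+o(1))\,p/\log_2p&\text{in the combinatorial model}.\end{cases}$$

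*Specifically, let $p\ge8$ and $\eta>0$. Some normalized model has $R_{\rm quad}\le2+\eta$ and $R_{\rm net}\ge p-2-\eta$. Some combinatorial model with at most four edges at each gene has $R_{\rm quad}\le\lceil\log_2p\rceil+1+\eta$ and $R_{\rm net}\ge p-\eta$.*

In the normalized model, therefore, no function of $R_{\rm quad}$ alone bounds $R_{\rm net}$ uniformly. In the combinatorial model the worst dependence is exponential. An exponential gap occurs even when the edges differ only in their probabilities.

**THEOREM 2.** *Let $X^TX=I$ and $p\ge2$.*

*(a) In the combinatorial model, if $R_{\rm quad}\le k$ for an integer $k\ge1$, then*

$$R_{\rm net}\le C\min\{2^k\log p,\;5^k\},$$

*where $C$ is an absolute constant.*

*(b) In either model, for every $d\ge3$ and $\eta>0$, there is an uncertain network on sufficiently many genes, with unit strengths and no loops, such that $R_{\rm quad}\le d+1+\eta$ and $R_{\rm net}\ge2^d-\eta$ for suitable $\delta,\tau$.*

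The upper bounds are proved next. They do not use independence of the edges.

### 3.2 Upper bounds

*Proof of Theorem 2(a).* We may assume $k<p$. By (3), $(k+1)\mu_{k+1}/(1+\mu_{k+1})\le k$. Hence $\mu_{k+1}\le k$ and

$$T:=\sum_{i>k}\mu_i\le k(k+1).$$

Since $\Sigma\preceq I/\delta$ and $\Sigma\mathbf 1=\mathbf 1/\delta$, we can choose orthonormal eigenvectors $v_i$ with $v_1$ constant. Represent gene $u$ by $g_u=(\sqrt{\mu_i}\,v_i(u))_{i\ge2}$. Write $g_u=(h_u,e_u)$, where $h_u$ consists of the first $k-1$ coordinates. Then

$$|g_u-g_v|^2=E(\beta_u-\beta_v)^2,\qquad\sum_u|e_u|^2=T.$$

Given $H$, the variance of $\beta_u-\beta_v$ is the effective resistance between $u$ and $v$ when the edges have conductances $\tau w_e$ and each gene is joined to an extra node by conductance $\delta$. Effective resistance is a metric (Klein and Randić, 1993), and so is its average over $H$. Its triangle inequality says that

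$$\langle g_v-g_u,\;g_w-g_u\rangle\ge0\qquad\text{for all }u,v,w. \tag{6}$$

Suppose that we select $N$ genes as centers and assign each gene $u$ to a center $c(u)$. Averaging $z$ within the resulting groups is a limit of network estimators: make each group a clique and let $\lambda_2\to\infty$. Therefore

$$R_{\rm net}\le N+\sum_u|g_u-g_{c(u)}|^2. \tag{7}$$

We choose the centers in two ways.

*The bound $2^k\log p$.* Put $s_l=2^l\sqrt{T/p}$. Class $0$ contains the genes with $|e_u|\le s_0$, and class $l\ge1$ contains those with $s_{l-1}<|e_u|\le s_l$. There are $O(\log p)$ non-empty classes. In class $l$, choose a maximal set of centers whose pairwise squared distances exceed $(4k+4)s_l^2$. Assigning each gene to its nearest center makes the sum in (7) at most $5(4k+4)T=O(k^3)$.

Two centers $u,v$ of this class satisfy $|h_v-h_u|^2>4ks_l^2$. For any center $w$ of the class, (6) gives

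$$\langle h_v-h_u,\;h_w-h_u\rangle\ge-4s_l^2\ge-|h_v-h_u|^2/k .$$

The same holds with $u$ and $v$ exchanged. Let $\mathcal P$ be the convex hull of these points $h_w$. The affine function $h\mapsto\langle h_v-h_u,h-h_u\rangle/|h_v-h_u|^2$ takes values in $[-1/k,1+1/k]$ on $\mathcal P$.

Following Danzer and Grünbaum (1962), shrink $\mathcal P$ towards each center, here by the factor $1/(2+2/k)$. The copies lie in $\mathcal P$, and the copies at $u$ and $v$ lie on opposite sides of the level $1/2$ of the affine function. Comparing volumes in the affine hull of $\mathcal P$, the class has at most $(2+2/k)^{k-1}\le e\,2^{k-1}$ centers. Now apply (7).

*The bound $5^k$.* We use a greedy rule of the kind used for $k$-median rounding by Charikar *et al.* (2002). Process the genes in increasing order of $|e_u|$. Assign $u$ to an earlier center if one lies within squared distance $(12k+4)|e_u|^2$, and otherwise make $u$ a center. The sum in (7) is again $O(k^3)$.

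Distinct centers satisfy $|h_u-h_v|^2>3k|e_u-e_v|^2$. Their points $h_u$ are thus distinct, and by (6) every angle among them has cosine at least $-1/(3k)$. If $k=1$ there is only one center. Otherwise we count the centers through their normal cones, as Lim and McCann (2022) do for sets with slightly obtuse angles.

Let $\mathcal T_u$ be the cone generated by the vectors $h_v-h_u$, as $v$ ranges over the centers. Let $\mathcal C_u=\{x:\langle x,b\rangle\ge0\text{ for all }b\in\mathcal T_u\}$. The intersection of $\mathcal C_u$ and $\mathcal C_v$ lies in the hyperplane orthogonal to $h_u-h_v$.

By Carathéodory's theorem, each $b\in\mathcal T_u$ is a combination of at most $k$ unit generators with coefficients $\alpha_i\ge0$. Hence

$$|b|^2\ge\sum\alpha_i^2-\tfrac1{3k}\Big(\sum\alpha_i\Big)^2\ge\tfrac2{3k}\Big(\sum\alpha_i\Big)^2 .$$

It follows that $\langle b,b'\rangle\ge-|b||b'|/2$ for all $b,b'\in\mathcal T_u$.

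For a unit vector $x$, let $a$ and $a'$ be the projections of $x$ and $-x$ on $\mathcal C_u$. Moreau's decomposition gives $x=a-b$ and $-x=a'-b'$, with $b,b'\in\mathcal T_u$, $a\perp b$ and $a'\perp b'$. Put $t=|a|+|a'|$. Since $a+a'=b+b'$,

$$t^2\ge|b+b'|^2\ge\tfrac12(|b|^2+|b'|^2)\ge1-t^2/2 .$$

Let $A_u$ be the intersection of $\mathcal C_u$ with the unit ball. Its width in direction $x$ is $t$, so $A_u-A_u$ contains the centered ball of radius $\sqrt{2/3}$. For a convex body $A\subset\mathbb R^{k-1}$ we have $\operatorname{vol}(A-A)\le4^{k-1}\operatorname{vol}(A)$ (Rogers and Shephard, 1957). Each $A_u$ therefore fills at least a fraction $5^{-(k-1)}$ of the unit ball. Thus $N\le5^{k-1}$, and (7) completes the proof. ∎

*Proof of the upper bounds in Theorem 1.* Write $r=R_{\rm quad}$. If $r<1/2$, then $\mu_1<1$, and letting $\nu\to0$ gives $R_{\rm net}\le\operatorname{tr}\Sigma\le2r$. Assume now that $r\ge1/2$.

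In the combinatorial model, if $r\le\log_2p-3\log_2\log_2p$, Theorem 2(a) gives $R_{\rm net}=O(p/\log^2p)$. For larger $r$, use $R_{\rm net}\le p$.

In the normalized model, $\Sigma$ is entrywise non-negative, so it has a non-negative unit top eigenvector $v$. Then $I-vv^T\in\mathcal Q$, and letting $\lambda_2\to\infty$ gives $R_{\rm net}\le1+\sum_{i\ge2}\mu_i$. If $r\le2-p^{-1/2}$, then (3) gives $1+\mu_2\le2\sqrt p$, and so $R_{\rm net}\le1+4\sqrt p$. For larger $r$, use $R_{\rm net}\le p$. ∎

## 4 EXTREMAL NETWORKS

In this section $\varepsilon\to0$ through reciprocals of integers. In Sections 4.1 and 4.2, $p$ is fixed and implied constants may depend on it.

### 4.1 A hub with uncertain targets

Put $m=p-2$, and join genes $1,\dots,m$ in a cycle of certain edges of strength one. Join the two remaining genes, a hub and its partner, by a certain edge of strength $D=\varepsilon^{-2m}$. Join the hub to each gene $u\le m$ by a *spoke* of strength $u$ that is absent with probability $\varepsilon^2$.

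Use the normalized model with $\delta=\varepsilon^{2m+1}$, so that $\delta D=\varepsilon$. Take $\tau$ so large that, for every $H$, the component of $\beta$ orthogonal to $\ker L_H$ has expected squared norm at most $\varepsilon$. Let $f_0$ be the indicator of the cycle. Let $f_1=(\sqrt{\deg(u)})_u$ when all spokes are present, and put $F=\operatorname{span}(f_0,f_1)$.

If some spoke is present, $\ker L_H$ is spanned by $(\sqrt{\deg(u)})_u$. This vector has squared norm at least $2D$ and is within $O(1)$ of $f_1$. If no spoke is present, the kernel is spanned by $f_0$ and the vector equal to $\sqrt D$ on the hub and its partner and zero elsewhere. The latter vector has the same two properties.

In both cases the kernel component of $\beta$ has expected squared distance $O(1/(\delta D))=O(1/\varepsilon)$ from $F$. This distance is zero unless a spoke is absent, which has probability $O(\varepsilon^2)$. By (3), $R_{\rm quad}\le2+O(\varepsilon)$.

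Apply Lemma 1 with the coordinate vectors of the cycle as the columns of $W$, with $a_0=\mathbf 1$ and $a_1(u)=\sqrt{2+u}$. Let $\mathcal H$ consist of two realizations:

- All spokes are present. Then $P(H)\to1$ and $f_1^T\Omega_Hf_1=O(\varepsilon)$. By (4), every $\beta_u$ has variance at least of order $1/\varepsilon$.
- No spoke is present. Then $P(H)=\varepsilon^{2m}$ and $f_0^T\Omega_Hf_0/P(H)=m\varepsilon$. Every $\beta_u$ has variance at least $1/(p\delta)=1/(p\varepsilon P(H))$.

The hypotheses hold with $K=2^p$, so $\liminf R_{\rm net}\ge p-2$. This proves the normalized case of Theorem 1.

### 4.2 Two paths through the same genes

Label the genes $0,\dots,p-1$, where $p\ge8$, and put $d=\lceil\log_2p\rceil$. Let $f_j(u)$ be the $j$th binary digit of $u$, with digit 1 the least significant. Put $f_0=\mathbf 1$ and $F=\operatorname{span}(f_0,\dots,f_d)$. The network is the union of two paths.

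- The *uncertain path* visits the genes in numerical order. The type of an edge is the highest digit in which its ends differ. Let $n_j$ be the number of its edges of type $j$.
- The *certain path* visits the genes in lexicographic order of $(f_1,\dots,f_d)$. The type of an edge is the lowest digit in which its ends differ.

The paths share no edge. Indeed, the only certain edge between genes of opposite parity joins $1$ to a number congruent to $6$ modulo $8$.

Set $c_{d+1}=\varepsilon$, and for $j=d,\dots,1$ set

$$q_j=\varepsilon c_{j+1},\qquad c_j=c_{j+1}q_j^{n_j}.$$

An uncertain edge of type $j$ has strength $1/\varepsilon$ and is absent with probability $q_j$. A certain edge of type $j$ has strength $c_j$. Use the combinatorial model with $\tau=1$ and $\delta=\varepsilon c_1$.

For $1\le j\le d+1$, let $H_j$ be the realization in which exactly the uncertain edges of type at least $j$ are absent. Put $H_0=H_1$ and $c_0=c_1$.

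**LEMMA 2.** *In this model:*

*(a) $E\operatorname{dist}^2(\beta,F)=O(\varepsilon)$.*

*(b) $P(H_{d+1})\to1$. For $0\le j\le d$, $P(H_j)=(1-o(1))c_j/\varepsilon$ and $f_j^T\Omega_{H_j}f_j=O(c_j)$.*

*(c) Given any $H$, each $\beta_u$ has variance of exact order $1/\delta$. With conditional probability tending to one, all the $\beta_u$ have the same sign and exceed $c_1^{-1/2}$ in absolute value.*

*Proof.* Given $H$, the variance of $\beta_u-\beta_v$ is at most the resistance $\sum1/w_e$ of any route from $u$ to $v$ in $H$.

(a) If no edge is absent, all differences have variance at most $p\varepsilon$. Otherwise let $j$ be the least type of an absent edge. A given value of $j$ has probability at most $pq_j$.

Genes that agree in digits $1,\dots,j$ form an interval of the certain path, joined by edges of type greater than $j$. Genes that agree in digits $j,\dots,d$ form an interval of the uncertain path, joined by edges of type less than $j$, all of which are present. Starting from $u$, we can therefore clear the digits above $j$ and then the digits below $j$. We arrive at the gene $2^{j-1}f_j(u)$ along a route of resistance at most $2p/c_{j+1}$.

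The vector $u\mapsto\beta_{2^{j-1}f_j(u)}$ lies in $\operatorname{span}(f_0,f_j)$. Hence

$$E\operatorname{dist}^2(\beta,F)\le p^2\varepsilon+\sum_{j=1}^dpq_j\,\frac{2p^2}{c_{j+1}}=O(\varepsilon).$$

(b) The probabilities follow from $\prod_{i\ge j}q_i^{n_i}=c_j/\varepsilon$. For $j\ge1$, the only edges of $H_j$ across which $f_j$ can change are certain edges of type at most $j$. Their strengths are at most $c_j$, and $\delta\le c_j$. For $j=0$, we have $f_0^T\Omega_Hf_0=p\delta$.

(c) The variances lie between $1/(p\delta)$ and $1/\delta$. The average of the $\beta_u$ has variance $1/(p\varepsilon c_1)$, while the certain path bounds the variance of every difference by $p/c_1$. ∎

By (3), $R_{\rm quad}\le d+1+O(\varepsilon)$. Lemma 1 applies with $W=I$, $a_j=f_j$, $K=2^p$ and $\mathcal H=\{H_1,\dots,H_{d+1}\}$. Its condition (i) holds because $P(H_j)/\delta\to\infty$, and (ii) follows from Lemma 2(b). Thus $R_{\rm net}\to p$, which completes the proof of Theorem 1.

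Lemma 2 also has a normalized version. Add a certain loop of strength $D$ at each gene and take $\tau=D$. Then $\tau L_H\to\mathcal L_H$ as $D\to\infty$, for each of the finitely many realizations. All conclusions of the lemma persist if $D=D(\varepsilon)$ is large enough.

### 4.3 Unit strengths

*Proof of Theorem 2(b).* Start from the loopless network of Section 4.2 on $m=2^d$ nodes. Replace each node by a certain clique of $B$ genes, one of which is called its *port*. Attach the uncertain edges to the ports, with unchanged probabilities. Replace each certain edge of type $j$ by a certain path of $1/(\varepsilon c_j)$ edges between the two ports. Give every edge strength one.

In the combinatorial model put $\omega_u=1$ and $\kappa=B$. In the normalized model put $\omega_u=\deg(u)$ and $\kappa=B^2$. Take $\tau=\kappa/\varepsilon$ and $\delta=1/(\kappa\sqrt B)$. We let $B\to\infty$ first and then $\varepsilon\to0$. Write $o_B(1)$ for terms that vanish in the first limit. The number of genes outside the cliques does not depend on $B$.

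The vector $\theta_u=\beta_u/\sqrt{\omega_u}$ has precision $\delta\operatorname{diag}(\omega)+\tau\mathcal L_H$. For the field $\sqrt\kappa\,\theta$, each edge has resistance $\varepsilon$, and a replacement path of type $j$ has resistance $1/c_j$. These are the resistances of Section 4.2.

For fixed $\varepsilon$, all differences of $\theta$ thus have variance $O(1/\kappa)$. By the Gaussian tail bound, their maximum tends to zero in probability. The $\omega$-weighted average of $\theta$ has variance $1/(\delta\sum\omega_u)\sim\sqrt B/m$. So, with probability tending to one, all the $\beta_u$ have one sign, and $\min_u|\beta_u|\to\infty$ in probability as $B\to\infty$. This gives condition (i) of Lemma 1.

Let $F_j$ equal $f_j(x)$ on clique $x$, and extend it linearly along the replacement paths. Take the test vectors $\tilde f_j=\sqrt{\omega/\kappa}\,F_j$, with $\omega$ evaluated in $H_j$. Then

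$$\tilde f_j^T\Omega_{H_j}\tilde f_j\le mc_j+o_B(1),$$

which gives (ii). Condition (iii) holds with $a_j=f_j$ and the clique indicators, divided by $\sqrt B$, as the columns of $W$. If $B=B(\varepsilon)$ grows fast enough, Lemma 1 gives $\liminf R_{\rm net}\ge2^d$.

It remains to bound $R_{\rm quad}$. Let $\bar\omega$ be the value of $\omega$ when all edges are present. If $j$ is the least type of an absent edge, let $\theta'\in\operatorname{span}(F_0,F_j)$ agree with $\theta$ at ports $0$ and $2^{j-1}$. If no edge is absent, let $\theta'$ be constant and agree with $\theta$ at port $0$. Then

$$|\beta-\sqrt{\bar\omega}\,\theta'|^2\le2\sum_u\bar\omega_u(\theta_u-\theta'_u)^2+2\sum_u(\sqrt{\bar\omega_u}-\sqrt{\omega_u})^2\theta_u^2 .$$

Each clique has total mass $\sum\bar\omega_u\le2\kappa$. The routes in the proof of Lemma 2(a), extended by one clique edge, show that the cliques contribute $O(\varepsilon)$ to the expectation of the first sum, with a constant depending only on $m$. The other genes contribute $o_B(1)$. The second sum involves only the ports and has expectation $O(B^{-1}\sqrt B)=o_B(1)$. Applying (3) to $\sqrt{\bar\omega}\operatorname{span}(F_0,\dots,F_d)$ gives $R_{\rm quad}\le d+1+o(1)$. ∎

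## 5 APPLICATION TO HIGH-DIMENSIONAL DESIGNS AND DATA-DRIVEN TUNING

In practice $n$ is smaller than $p$ and the tuning parameters are chosen by cross-validation. We now let an oracle choose them after seeing both $y$ and $\beta$.

### 5.1 Fewer samples than genes

**THEOREM 3.** *There is an absolute constant $c>0$ with the following property. Let $p=2^d$ and $16(d+1)\le n\le cp$, and let $X$ have independent $N(0,1/n)$ entries. In either model, for every $\Gamma>0$, there are an uncertain network and $\delta,\tau$ such that, with probability $1-o(1)$ over $X$ as $d\to\infty$,*

$$R_{\rm quad}\le5(d+1)\qquad\text{and}\qquad\inf_{Q\in\mathcal Q}E\Big[\inf_{\lambda_1,\lambda_2,\nu}|\hat\beta-\beta|^2\Bigm|X\Big]\ge\Gamma .$$

*The inner infimum is over penalties that are not identically zero, and over all minimizers in (2).*

*Proof.* Use the network of Section 4.2, with loops in the normalized model. Call the sets $\{f_j=0\}$ and $\{f_j=1\}$, $1\le j\le d$, *halves*. With probability $1-o(1)$ the design has three properties:

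1. For every half $S$, the mean of the columns in $S$ is interior to the convex hull of the columns outside $S$.
2. The vector $\mathbf 1$ is not in the row space of $X$.
3. $|Xf|\ge|f|/2$ for all $f\in F$, and $\|X\|\le p$.

For the first, rescale the columns to be standard Gaussian. Every half-space $\{x:a^Tx>1\}$ with $|a|=1$ has probability above $0.15$. For $p/2$ samples, the expected maximal deviation between the empirical and true probabilities of half-spaces is $O(\sqrt{n/p})$ (Vershynin, 2018, Section 8.3). Take $c$ small. By the bounded differences inequality, outside an event of probability exponentially small in $p$, each such half-space contains a column outside $S$. The convex hull then contains the unit ball. The mean over $S$ has squared norm $2\chi_n^2/p$, which is below one outside another exponentially small event. There are only $2d$ halves.

The second property holds almost surely. For the third, the least singular value of $X$ on $F$ is at least $1-\sqrt{(d+1)/n}-t$ with probability at least $1-e^{-nt^2/2}$ (Davidson and Szarek, 2001). Take $t=1/4$, and use $E\|X\|_F^2=p$.

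By property 3 and Lemma 2(a), least squares restricted to $F$ has risk at most $4(d+1)+O(\varepsilon)$. It is linear, so $R_{\rm quad}\le5(d+1)$ for small $\varepsilon$.

Let $\mathcal Z$ be the span of $\mathbf 1$ and the rows of $X$. We claim that $Q\in\mathcal Q$ and $QF\subseteq\mathcal Z$ imply $Q=0$. For a half $S$, the entries of $Q\mathbf 1_S$ are then the values of an affine function at the columns of $X$. This function is non-positive at the columns outside $S$. At the mean over $S$ it equals $\mathbf 1_S^TQ\mathbf 1_S/|S|\ge0$. By property 1 it vanishes identically, so $Q\mathbf 1_S=0$. In particular, $Q_{uv}=0$ for $u\notin S$ and $v\in S$. The halves separate the genes, so $Q$ is diagonal. Since $Q\mathbf 1=0$, the claim follows.

For $Q\ne0$ put $V_Q=\{b:Qb\in\mathcal Z\}$, and put $V_0=\{0\}$. There is $\gamma(X)\in(0,1]$ such that

$$\max_{0\le j\le d}\operatorname{dist}(f_j,V_Q)\ge\gamma(X)\qquad\text{for all }Q\in\mathcal Q. \tag{8}$$

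Otherwise a sequence of matrices $Q$, scaled to norm one, would have a limit point contradicting the claim.

Suppose that a minimizer $b$ in (2) has all coordinates of one strict sign. Then

$$\lambda_2Qb=X^T(y-Xb)\mp\tfrac12\lambda_1\mathbf 1 .$$

If $\lambda_2Q=0$, then $\lambda_1>0$, contradicting property 2. Hence $\hat\beta\in V_Q$. Whenever $\beta$ has constant sign, it follows that for all tuning parameters

$$|\hat\beta-\beta|\ge\min\{\operatorname{dist}(\beta,V_Q),\ \min_u|\beta_u|\}.$$

By (8), choose $j$ and a unit vector $v\perp V_Q$ with $v^Tf_j\ge\gamma(X)$. Given $H_j$, inequality (4) and Lemma 2(b) show that $v^T\beta$ has variance at least $\gamma(X)^2/(C_pc_j)$, for some $C_p\ge1$. Together with Lemma 2(c), this shows that the squared error is at least that quantity with conditional probability at least $1/4$, once $\varepsilon$ is small in terms of $p$.

Since $P(H_j)\ge c_j/(2\varepsilon)$, the expected loss is at least $\gamma(X)^2/(8C_p\varepsilon)$ for every $Q$. Choose $\varepsilon$ so that this exceeds $\Gamma$ outside a further set of designs of probability $1/p$. ∎

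### 5.2 Typical realizations

The large risks above come from rare realizations. In a network with many independent modules, those realizations occur in some modules with high probability. The failure then affects a typical dataset.

**THEOREM 4.** *Let $X^TX=I$ and $\nu=1$. In either model, for every $\eta>0$, there are $p$, an uncertain network on $p$ genes and $\delta,\tau$ such that $R_{\rm quad}\le\eta p$, while every non-random $Q\in\mathcal Q$ satisfies*

$$P\Big(\inf_{\lambda_1,\lambda_2}|\hat\beta-\beta|^2\ge(1-\eta)p\Big)\ge1-\eta .$$

*Proof.* Choose $m=2^d\ge8$ with $(d+2)/m\le\eta$. Take $N$ disjoint copies of the network of Section 4.2 on $m$ genes, with loops in the normalized model, and put $p=Nm$. For small $\varepsilon$, (3) gives $R_{\rm quad}\le\eta p$.

Fix a small $\varepsilon$ and let $N\to\infty$. The constants $C,C_1$ depend only on $m$. The random estimates below hold with probability tending to one, uniformly in $Q$. It suffices to consider tuning parameters for which $|\hat\beta-\beta|^2\le p$.

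*The lasso term.* Put $t=\lambda_1/2$. The optimality conditions read $z-\hat\beta=\lambda_2Q\hat\beta+ts$, where $s$ is a subgradient of the $L_1$-norm at $\hat\beta$. Since $|\xi|\le2\sqrt p$, multiplying by $\hat\beta$ gives $t|\hat\beta|_1\le3\sqrt p\,|\hat\beta|$. By Lemma 2(c) and the law of large numbers, $|\beta|\le C\sqrt{p/\delta}$ and $|\beta|_1\ge p/(C\sqrt\delta)$. As $\delta$ is small, $t\le C$.

If $s_u\ne\operatorname{sgn}\beta_u$, then $|\hat\beta_u-\beta_u|\ge|\beta_u|$. At most $C\delta^{1/4}p$ genes have $|\beta_u|\le\delta^{-1/4}$, and at most $\delta^{1/2}p$ genes have an error above $\delta^{-1/4}$. Hence $|s-\operatorname{sgn}\beta|^2\le C\delta^{1/4}p$. Write $M_\lambda=(I+\lambda Q)^{-1}$ and $M=M_{\lambda_2}$. Since $\hat\beta=M(z-ts)$ and $\|M\|\le1$, the vector $Z$ defined in (5) satisfies

$$|\hat\beta-\beta-Z|^2\le C\delta^{1/4}p,\qquad\text{and also}\qquad|(I-M)\beta|^2\le C_1p. \tag{9}$$

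*The range of $\lambda_2$.* Let $\lambda_*\in[0,\infty]$ be the largest $\lambda$ with $E|(I-M_\lambda)\beta|^2\le2C_1p$, where $M_\infty$ is the projection on $\ker Q$. Put $M_*=M_{\lambda_*}$. If $\lambda_*$ is finite, $|(I-M_*)\beta|^2$ has mean $2C_1p$. It is a quadratic form, with operator norm at most one, in independent centered blocks with finite fourth moments. Its variance is therefore $O(N)$ for fixed $\varepsilon$, so it exceeds $C_1p$ with probability tending to one. As $|(I-M_\lambda)\beta|$ is non-decreasing in $\lambda$, (9) forces $\lambda_2\le\lambda_*$.

*The noise that remains.* Let $f_{j,l}$ be $f_j$ on copy $l$ and zero elsewhere. By (4) and Lemma 2(b), $\sum_lf_{j,l}f_{j,l}^T\preceq C\varepsilon\Sigma$ for each $j$. Hence

$$\sum_{j,l}|(I-M_*)f_{j,l}|^2\le C\varepsilon p .$$

For distinct genes $u,v$ of copy $l$, choose a half $S$ of that copy containing $v$ but not $u$. Then $0\le(M_*)_{uv}\le|(I-M_*)\mathbf 1_S|$. Each row sum of the corresponding diagonal block of $M_*$ is within $|(I-M_*)f_{0,l}|$ of one. The diagonal blocks therefore have total squared Frobenius distance at most $C\varepsilon p$ from the identity, and $\operatorname{tr}M_*^2\ge(1-C\sqrt\varepsilon)p$.

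Finally, since $\lambda_2\le\lambda_*$,

$$|Z|^2\ge|M_*\xi|^2+2\langle\xi,\ (M^2-M)\beta-tM^2\operatorname{sgn}\beta\rangle .$$

The first term is $\operatorname{tr}M_*^2+O_P(\sqrt p)$. Let $\Pi_i$, $0\le i\le p$, project on the first $i$ eigenvectors of $Q$, in increasing order of eigenvalue. Both $M$ and $M^2$ are convex combinations of the $\Pi_i$. For $b$ independent of $\xi$, Kolmogorov's maximal inequality gives $\max_i|\langle\xi,\Pi_ib\rangle|=O_P(|b|)$. For fixed $\varepsilon$ the second term is thus $O_P(\sqrt N)$, simultaneously for all the tuning parameters considered. With (9),

$$|\hat\beta-\beta|^2\ge\big(1-C\sqrt\varepsilon-C\delta^{1/8}-o_P(1)\big)p .$$

Choose $\varepsilon$ small and then $N$ large. ∎

## 6 DISCUSSION

For a known network, a Laplacian penalty with a ridge term is the Bayes rule in our models. For an uncertain network, the best weights can be essentially no better than least squares, while another quadratic penalty removes almost all of the error. The cause is that a smoother with non-negative entries must keep apart any two genes that some high-variance direction distinguishes. A general quadratic penalty pays only for the number of such directions.

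This also gives one comparison of the two Laplacians. In the combinatorial model the geometry of effective resistance allows $d$ directions to distinguish only exponentially many groups of genes. In the normalized model the random degrees remove this constraint, and two directions can distinguish almost all the genes.

Our results are worst-case statements about estimation error under Gaussian priors, which are not sparse. They do not show that probability weighting performs badly on any particular pathway database. They do not cover weights learned from the response or the sign-adjusted penalties of Li and Li (2010). The extremal networks have a very large range of parameters, and the worst ratio when that range is polynomial in $p$ remains open. So does the best base in the dimension-free bound of Theorem 2(a), which lies between 2 and 5.

## REFERENCES

Anderson,T.W. (1955) The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Am. Math. Soc.*, **6**, 170–176.

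Charikar,M. *et al.* (2002) A constant-factor approximation algorithm for the k-median problem. *J. Comput. Syst. Sci.*, **65**, 129–149.

Chung,F. and Radcliffe,M. (2011) On the spectra of general random graphs. *Electron. J. Combin.*, **18**, P215.

Danzer,L. and Grünbaum,B. (1962) Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee. *Math. Z.*, **79**, 95–99.

Davidson,K.R. and Szarek,S.J. (2001) Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1. North-Holland, pp. 317–366.

Green,A. *et al.* (2021) Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. arXiv:2106.01529.

Hebiri,M. and van de Geer,S. (2011) The Smooth-Lasso and other ℓ1+ℓ2-penalized methods. *Electron. J. Stat.*, **5**, 1184–1226.

Huang,J. *et al.* (2011) The sparse Laplacian shrinkage estimator for high-dimensional regression. *Ann. Stat.*, **39**, 2021–2046.

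Johnson,C.R. (1982) Inverse M-matrices. *Linear Algebra Appl.*, **47**, 195–216.

Klein,D.J. and Randić,M. (1993) Resistance distance. *J. Math. Chem.*, **12**, 81–95.

Li,C. and Li,H. (2008) Network-constrained regularization and variable selection for analysis of genomic data. *Bioinformatics*, **24**, 1175–1182.

Li,C. and Li,H. (2010) Variable selection and regression analysis for graph-structured covariates with an application to genomics. *Ann. Appl. Stat.*, **4**, 1498–1516.

Lim,T. and McCann,R.J. (2022) On the cardinality of sets in $\mathbb R^d$ obeying a slightly obtuse angle bound. *SIAM J. Discrete Math.*, **36**.

Meyer,F.G. (2024) When does the mean network capture the topology of a sample of networks? arXiv:2408.03461.

Rogers,C.A. and Shephard,G.C. (1957) The difference body of a convex body. *Arch. Math.*, **8**, 220–233.

Sadhanala,V. *et al.* (2016) Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. arXiv:1605.08400.

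Vershynin,R. (2018) *High-Dimensional Probability*. Cambridge University Press.
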